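# Learning Bayesian Networks of Large Treewidth: An Optimal Exponent under SETH and a Tight Width–Time Trade-off under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal chordal Markov network on $n$ vertices can be found in $O(4^n)$ time under any bound on the treewidth (Kangas et al., NIPS 2014). We determine how far this guarantee extends to Bayesian networks of treewidth at most $w$, which can be learned in $3^n n^{w+O(1)}$ time (Korhonen and Parviainen, AISTATS 2013). We show that, under the strong exponential time hypothesis (SETH), the exponent $w$ is optimal: no algorithm runs in $2^{O(n)}n^{(1-\varepsilon)w}$ time, for any $\varepsilon>0$. We then allow the output to exceed the treewidth bound by up to about $n/r$. When $w$ is a fixed fraction of $n$ and $r$ is above a constant, the time requirement becomes $r^{\Theta(n)}$, the lower bound assuming the exponential time hypothesis (ETH). Both lower bounds hold for the type of input the chordal algorithm takes, and even for the BIC and BDeu scores of binary data with $2^{O(n)}$ samples.

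## 1 Introduction

Exact structure learning in graphical models relies heavily on dynamic programming across vertex subsets. The technique finds an optimal *Bayesian network* on $n$ vertices in $O(2^nn^2)$ time [3]. Kangas, Niinimäki, and Koivisto [1] showed that it also finds an optimal *chordal Markov network*, in $O(4^n)$ time. Their algorithm accepts any bound on the treewidth at no extra cost.

Chordal networks of treewidth $w$ form a subclass of the Bayesian networks of treewidth $w$. For the larger class, Korhonen and Parviainen [2] gave a related algorithm running in $3^nn^{w+O(1)}$ time. As Kangas et al. point out, the two bounds are superexponentially far apart when $w$ is large. The extra factor arises because the algorithm must remember the topological order within a bag of the tree decomposition. Since acyclicity and bounded width can each be handled in single-exponential time, one might hope to remove it.

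Earlier hardness results leave this possibility open. Both bounded-width problems are NP-hard already at treewidth 2 [4, 2], and practical work has turned to constraint solvers and sampling [5, 6]. Further hardness results concern other restrictions on the network [7, 8], restrictions on the graph of candidate arcs [9, 10], and polytrees [11]. To our knowledge, no published result excludes an $O(4^n)$-time algorithm for Bayesian networks under an arbitrary treewidth bound.

Here, we prove two tight conditional bounds. First, under SETH, the factor $n^w$ cannot be lowered to $n^{(1-\varepsilon)w}$, even if $3^n$ is raised to $c^n$ for an arbitrary constant $c$ (Theorem 6). Polynomially many candidate parent sets suffice for this. Second, we find the price of restoring single-exponential time. Let $w$ be a fixed fraction of $n$, and ask for a network that scores at least as well as the best one of treewidth $w$, but may have any treewidth below $w+\lceil n/r\rceil$. We give an $r^{O(n)}$-time algorithm (Theorem 7). Under ETH, $r^{\Omega(n)}$ time is necessary, for regularly growing $r$ between a large constant and $n$ (Theorem 8). In this sense a linear excess in width is both sufficient and necessary for a guarantee like that of Kangas et al. The lower bounds persist when the input is a single set function, as in their work, or a binary data set of size $2^{O(n)}$ scored by BIC or BDeu.

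Both lower bounds come from one construction, which stores almost $\log n$ bits per vertex in the topological order and reads them back using the treewidth constraint. It borrows several ideas. Permutations serve as memory in the bounds of Lokshtanov et al. [12], and topological orders do so in those of Bonamy et al. [13]. Those bounds are superexponential in a parameter, whereas we must also economize on vertices. For that purpose we enumerate how often each value is used, as Cygan et al. [14] do for subgraph isomorphism. We move bits between words in the manner of external-memory sorting [15], and we turn scores into data by adapting Srebro's biased parities [4].

Section 2 formulates the problem. Section 3 presents the construction, and Section 4 derives the time bounds. Section 5 discusses their scope.

## 2 The problem of learning bounded-treewidth Bayesian networks

Write $[q]=\{1,\dots,q\}$ and $\log=\log_2$. Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ vertices. The *family* of $v$ consists of $v$ and its parent set $P_v$. The *moral graph* joins any two vertices that share a family. A *tree decomposition* is a tree of vertex sets, called *bags*, such that every family lies in a bag and the bags containing any given vertex form a subtree. The *treewidth* $\mathrm{tw}(G)$ is the least possible maximum bag size, minus one. It equals the treewidth of the moral graph. (The width parameter of [1] is larger by one.) We use two standard facts: a graph with a complete minor on $t$ vertices has treewidth at least $t-1$, and adding a vertex adjacent to all others raises the treewidth by exactly one.

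The *score* of $G$ is $f(G)=\sum_v f_v(P_v)$. We consider three forms of input.

**(F1) Lists.** Each vertex has a list of allowed parent sets with integer scores. Other parent sets score $-\infty$.

**(F2) A set function.** A table gives an $O(n)$-bit integer $h(B)$ for each $B\subseteq V$, with $h(\varnothing)=0$, and $f_v(P)=h(P\cup\{v\})-h(P)$. Up to taking logarithms, this is the input of Kangas et al. On DAGs without v-structures, $f$ is their clique–separator score.

**(F3) Data.** We are given $m=2^{O(n)}$ samples of $n$ binary variables, and $h$ is a fixed one of

$$h_{\rm BIC}(B)=\sum_{x_B}m(x_B)\ln\frac{m(x_B)}m-\frac{\rho-1}2\ln m,\qquad h_{\rm BDeu}(B)=-\ln m!+\sum_{x_B}\ln\frac{\Gamma(m(x_B)+1/\rho)}{\Gamma(1/\rho)}.$$

Here $\rho=2^{|B|}$, and $m(x_B)$ counts the samples with configuration $x_B$. The equivalent sample size of BDeu is 1, as in the experiments of [1].

Given integers $w<n$ and $g\ge1$, *learning with slack $g$* means finding a DAG of treewidth less than $w+g$ whose score is at least that of every DAG of treewidth at most $w$. The case $g=1$ is the *exact problem*.

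ETH asserts that, for some $\sigma>0$, 3-SAT on $N$ variables has no $O(2^{\sigma N})$-time algorithm. SETH asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\delta)N})$-time algorithm [16]. All algorithms here are deterministic.

We use the *sparsification lemma* [17]: for every $k$ and $\eta>0$ there is a $D$ such that a $k$-CNF formula on $N$ variables can be rewritten, in $2^{\eta N}N^{O(1)}$ time, as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas on the same variables, each with at most $DN$ clauses.

Call a formula *thin* if each clause has at most three literals and each variable occurs in at most three clauses. A 3-CNF formula can be made thin, with linear growth, by replacing the occurrences of each variable by copies linked in a cycle of implications. With sparsification, ETH thus yields a $\sigma>0$ such that thin formulas with $N$ *clauses* cannot be decided in $O(2^{\sigma N})$ time.

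## 3 Constraint systems and their encoding as networks

We encode a constraint system over a large domain using one vertex per variable and a constant number of vertices per occurrence of a variable. We first do this for lists and then pass to the other input forms.

### 3.1 Batched systems

**Definition 1 (Batched system).** A *batched system* has a set $X$ of variables with domain $[q]$, where $q\ge4$, subsets $B_1,\dots,B_R$ of $X$, and $R$ *batches* of $q$ constraints each. A constraint $s$ has a scope $(x_{s,1},\dots,x_{s,a})\in X^a$, possibly with repetitions, and a set $Y_s\subseteq[q]^a$ of accepted tuples. We require that (**B1**) all the $B_\beta$ have the same size $\kappa$, (**B2**) for each $x$, the indices $\beta$ with $x\in B_\beta$ form a non-empty interval, and (**B3**) the scopes of batch $\beta$ lie in $B_\beta$. The *size* of the system is $S=|X|+Rqa$.

The system is *satisfiable with $e$ errors* if there are an assignment $\varphi:X\to[q]$ and tuples $y_s\in Y_s$ such that $y_{s,j}\ne\varphi(x_{s,j})$ for at most $e$ pairs $(s,j)$. It is *satisfiable* if we can take $e=0$.

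**Theorem 1.** *Given a batched system and an integer $1\le g\le a$, one can construct in $2^{O(S)}$ time at most $4^S$ instances of form (F1). They have a common number of vertices $n_0$, with $S\le n_0=O(S)$, and the treewidth bound $w_0=\kappa+qa+3q+g<n_0$. Moreover:*

1. *If the system is satisfiable, some instance has a DAG of score $0$ and treewidth at most $w_0$.*
2. *If some instance has a DAG of score at least $0$ and treewidth less than $w_0+g$, the system is satisfiable with $(g-1)Rq^3$ errors.*
3. *Each vertex has at most $q^a$ allowed parent sets. Each such set has at most $w_0-2$ elements and a score of absolute value at most $n_0^2$.*

### 3.2 The main construction

A *labeling* gives a value $\lambda(\beta,j,i)\in[q]$ to each triple in $[R]\times[a]\times[q]$ and is nondecreasing in $i$. There are $\binom{2q-1}{q}^{Ra}\le4^S$ labelings, and we build one instance for each.

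The table lists the vertices. The index $t$ ranges over $[q]$, the triple $(\beta,j,i)$ over $[R]\times[a]\times[q]$, and $s$ over the constraints of batch $\beta$. We write $\deg x$ for the total number of pairs $(s,j)$ with $x_{s,j}=x$.

| Vertex | Allowed parent sets | Score |
|---|---|---|
| timer $\tau_0$, collectors $c_{0,t}$ | $\varnothing$ | 0 |
| anchors, a set $A_s$ of $g$ vertices | $\varnothing$ | 0 |
| token $x\in X$ | $\{\tau_{t-1}\}$, for any $t$ | $t\deg x$ |
| probe $p_{\beta,j,i}$ | $A_s\cup\{x_{s,j}\}$, for any $s$ in batch $\beta$ | 0 |
| relay $p'_{\beta,j,i}$ | $\{p_{\beta,j,i}\}$ | 0 |
| collector $c_{\beta,t}$ | $\{c_{\beta-1,t}\}\cup\{p'_{\beta,j,i}:\lambda(\beta,j,i)=t\}$ | 0 |
| timer $\tau_t$ | $\{\tau_{t-1},c_{R,t}\}$ | 0 |
| checker $u_s$ | $A_s\cup\{p_{\beta,1,i_1},\dots,p_{\beta,a,i_a}\}$, whenever $y=(\lambda(\beta,j,i_j))_{j\in[a]}\in Y_s$ | $-\sum_j y_j$ |

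The *label* of a probe or relay is its value under $\lambda$. A probe *serves* $s$ if its parents include $A_s$.

Let the *core* $Q_\beta$ consist of the tokens in $B_\beta$, all $q+1$ timers, the $2q$ collectors $c_{\beta-1,t}$ and $c_{\beta,t}$, and the $qa$ relays of batch $\beta$. Then $|Q_\beta\cup A_s|=w_0+1$. Fix three disjoint triples $T_1,T_2,T_3\subseteq Q_\beta$. For each $s$ in batch $\beta$, add three *guards*, the $i$th having the single allowed parent set $(Q_\beta\cup A_s)\setminus T_i$, with score 0. Any two vertices avoid some $T_i$, so the guards make $Q_\beta\cup A_s$ complete in the moral graph.

*Proof of Theorem 1.* We have $n_0=|X|+(q+1)+(R+1)q+2Rqa+Rq(g+4)$, which is $O(S)$ because $g\le a$. Claim 3 follows by inspection. The time bound follows from $q^a\le2^{qa}\le 2^S$.

(*Claim 1.*) Let $\varphi$ satisfy the system. For each $\beta$ and $j$, let $\lambda(\beta,j,\cdot)$ be the sorted list of the $q$ values $\varphi(x_{s,j})$ over the constraints $s$ of batch $\beta$. This matches the constraints bijectively to the probes $p_{\beta,j,\cdot}$, so that the probe of $s$ has label $\varphi(x_{s,j})$. Let each probe serve its matched constraint, let each checker choose its matched probes, and give token $x$ the parent $\tau_{\varphi(x)-1}$. The scores of tokens and checkers cancel.

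To obtain a topological order, first list the parentless vertices. Then, for $t=1,\dots,q$, list the tokens of value $t$, the probes of label $t$, their relays, the collectors $c_{1,t},\dots,c_{R,t}$, and $\tau_t$. End with the checkers and guards.

To obtain a tree decomposition, start with the path $Q_1,\dots,Q_R$. For each $s$ in batch $\beta$, attach the bag $Q_\beta\cup A_s$ to $Q_\beta$. To this new bag attach the families of the three guards, and a bag $D_s$ consisting of $u_s$, $A_s$, the probes serving $s$, their relays, and the scope of $s$. We have $|D_s|\le1+g+3a\le w_0+1$.

The families of tokens, timers, and collectors lie in cores. Those of anchors, probes, relays, and checkers lie in the bags $D_s$. By (B2) and the definition of the cores, each core vertex occupies a subpath. By (B3), whenever it occurs in a bag off the path, it also occurs in the bag to which that bag is attached. An anchor occurs only in $Q_\beta\cup A_s$ and in bags attached to it. Every other vertex occurs in one bag. Hence the treewidth is at most $w_0$.

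(*Claim 2.*) Take such a DAG. Every vertex uses an allowed parent set. Let $\varphi(x)=t$ if $x$ has the parent $\tau_{t-1}$, and let $y_s\in Y_s$ be the labels of the probes chosen by $u_s$. Call $(s,j)$ *stray* if the $j$th of these probes does not serve $s$.

We first bound the number $z$ of stray pairs. Suppose that $g$ of the probes chosen by $u_s$ serve the same constraint $s'\ne s$, necessarily in the same batch $\beta$. In the moral graph each of them is adjacent to all of $A_s$, through the family of $u_s$, and to all of $A_{s'}$, through its own family. Contract these probes into distinct vertices of $A_{s'}$. Then $Q_\beta\cup A_s\cup A_{s'}$ becomes complete. It has $w_0+g+1$ vertices, contradicting the treewidth assumption. Summing over the pairs $(s,s')$ gives $z\le(g-1)Rq^2$.

Next let $(s,j)$ be a pair that is not stray, with probe $p$ and relay $p'$. Put $x=x_{s,j}$ and $t=y_{s,j}$. The DAG contains the arcs

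$$\tau_{\varphi(x)-1}\to x\to p\to p'\to c_{\beta,t}\to\dots\to c_{R,t}\to\tau_t .$$

It also contains $\tau_0\to\dots\to\tau_q$, so acyclicity forces $\varphi(x_{s,j})\le y_{s,j}$.

Finally, the score is

$$\sum_{s,j}\big(\varphi(x_{s,j})-y_{s,j}\big)\ge0 .$$

A stray pair contributes at most $q-1$. Any other pair contributes at most $0$, and at most $-1$ if it is an error. So there are at most $z+(q-1)z\le(g-1)Rq^3$ errors. $\square$

### 3.3 From lists to set functions and data

A set function cannot distinguish between Markov equivalent DAGs. We restore control over the arc directions by adding private parents, and we pad the instance in the same step.

**Lemma 2.** *Take an instance from Theorem 1, and let $w\ge w_0$ and $n\ge3n_0+w-w_0$. In $2^{O(n)}$ time one can construct a threshold $\theta$ and an instance of form (F2) on $n$ vertices, with $|h|=O(n^4)$, such that:*

1. *If the old instance has a DAG of score at least $0$ and treewidth at most $w_0$, the new one has a DAG of score at least $\theta$ and treewidth at most $w$.*
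2. *If the new instance has a DAG of score at least $\theta$ and treewidth less than $w+g$, the old one has a DAG of score at least $0$ and treewidth less than $w_0+g$.*

*Proof.* Let $V_0$ be the old vertex set, $H=n_0^3$, and $M=(n_0+3)H$. Replace each score $-\infty$ by $-H$. A DAG using such a parent set still has a negative score.

Add two vertices $v^\circ,v^*$ for each $v\in V_0$, a set $U$ of $w-w_0$ vertices, and filler vertices to reach $n$. Put $Z_v=\{v^\circ,v^*\}\cup U$. Define

$$h(\{z\})=2M\ \text{ for each new vertex }z,\qquad h(\{v\}\cup Z_v\cup P)=M+f_v(P)\ \text{ for }v\in V_0,\ P\subseteq V_0\setminus\{v\},$$

and $h=0$ elsewhere. The set $Z_v$ identifies $v$, so $h$ is well defined. It is also nonnegative.

Call a new vertex *regular* if it has no parents, and an old vertex $v$ *regular* if its parent set is $Z_v\cup P$ with $P\subseteq V_0$. Their scores are $2M$ and $M+f_v(P)$, respectively. An irregular new vertex scores at most $M+H$. An irregular old vertex $v$ scores at most 0 unless its family is $\{u\}\cup Z_u\cup P$ with $u\ne v$ and $v\in P$. In that case it scores $f_u(P)-f_u(P\setminus\{v\})\le2H$.

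Set $\theta=n_0M+2(n-n_0)M$. A DAG with an irregular vertex scores at most $\theta+n_0H+2H-M<\theta$. Thus the DAGs of score at least $\theta$ are exactly the regular extensions $G'$ of the old DAGs $G$ with $f(G)\ge0$.

The moral graph of $G'$ arises from that of $G$ by enlarging each family with its two private vertices, adding the vertices of $U$ adjacent to everything, and then adding isolated fillers. An enlarged family has at most $w_0+1$ vertices and can be attached as a leaf bag. Therefore

$$\mathrm{tw}(G)+|U|\le\mathrm{tw}(G')\le\max\{\mathrm{tw}(G),w_0\}+|U|,$$

which gives both claims. $\square$

**Lemma 3.** *Let $h$ be an integer-valued set function on $n$ vertices with $|h|\le K$, where $K\ge1$. In time polynomial in $2^nK$ one can construct $2^{O(n)}K^5$ binary samples such that, of any two DAGs with different $h$-scores, the one with the higher $h$-score has the higher BIC score. The same holds for BDeu.*

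*Proof.* Let $m$ be the least power of two that is at least $2^{Cn}K^5$, for a sufficiently large absolute constant $C$. Write $\approx$ for equality of functions of $B$ up to an affine function of $|B|$ and an error of $2^{O(n)}m^{-1/5}$, with constants independent of $C$. An affine function of $|B|$ adds the same amount to the score of every DAG.

For $x\in\{-1,1\}^V$ let $\chi_A(x)=\prod_{v\in A}x_v$. For each non-empty $A$ we will choose an integer multiple $b_A$ of $2^n/m$ with $|b_A|\le m^{-2/5}$. Put $\delta_B=\sum_{\varnothing\ne A\subseteq B}b_A\chi_A$, so that $|\delta_B|\le2^nm^{-2/5}\le1/2$. Include each $x$ exactly $m2^{-n}(1+\delta_V(x))$ times. These counts are positive integers summing to $m$, and the marginal counts are $m(x_B)=(m/\rho)(1+\delta_B(x))$.

For $|\delta|\le1/2$ we have $|(1+\delta)\ln(1+\delta)-\delta-\delta^2/2|\le|\delta|^3$. Also $m|\delta_B|^3\le8^nm^{-1/5}$. Orthonormality of the $\chi_A$ therefore gives

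$$h_{\rm BIC}(B)\approx\frac12\sum_{\varnothing\ne A\subseteq B}\big(mb_A^2-\ln m\big).\tag{1}$$

For a set function $\psi$, let $\hat\psi(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\psi(B)$, so that $\psi(B)=\sum_{A\subseteq B}\hat\psi(A)$. Set

$$t_A=\ln m+\hat h(A)/(2^nK)\in[0,2\ln m],$$

and choose $b_A$ within $2^{n+1}/m$ of $\sqrt{t_A/m}$. Then $|b_A|\le m^{-2/5}$ and $|mb_A^2-t_A|\le2^{n+2}m^{-2/5}$. By (1), $h_{\rm BIC}\approx h/(2^{n+1}K)$. The score of a DAG has $2n$ terms, so for large $C$ its total error is below $1/(2^{n+2}K)$. Different $h$-scores differ by at least 1, and the claim for BIC follows.

For BDeu, use Stirling's formula $\ln\Gamma(z+1/\rho)=(z+1/\rho-\frac12)\ln z-z+\frac12\ln2\pi+O(1/z)$ at $z=m(x_B)$. Together with $\ln m(x_B)=\ln(m/\rho)+O(|\delta_B|)$ and $\Gamma(1/\rho)=\rho\,\Gamma(1+1/\rho)$, it yields

$$h_{\rm BDeu}\approx h_{\rm BIC}-\psi,\qquad\psi(B)=\frac\rho2\ln\frac\rho{2\pi}+\rho\ln\Gamma(1+1/\rho).$$

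We claim that $|\hat\psi(A)|=O(n)$ for $A\ne\varnothing$. The transform of $z^{|B|}$ is $(z-1)^{|A|}$, and that of $|B|2^{|B|}$ is $2|A|$. This handles the first term of $\psi$. By the power series of $\ln\Gamma(1+z)$, valid for $0<z\le1$, the second term is a constant plus $\sum_{j\ge2}(-1)^j\frac{\zeta(j)}j2^{(1-j)|B|}$. Its transform is

$$(-1)^{|A|}\sum_{j\ge2}(-1)^j\frac{\zeta(j)}j\big(1-2^{1-j}\big)^{|A|}.$$

This is $O(1)$ by summation by parts, since $\sum_j(-1)^j\zeta(j)/j$ has bounded partial sums and the last factor is monotone in $j$ with values in $[0,1]$.

Now add $2\hat\psi(A)$ to $t_A$. For large $C$ the result stays in $[0,2\ln m]$, and the same argument gives $h_{\rm BDeu}\approx h/(2^{n+1}K)$. $\square$

**Corollary 4.** *In the setting of Theorem 1, let $w\ge w_0$ and $n\ge3n_0+w-w_0$. Suppose that learning with slack $g$, on $n$ vertices with bound $w$, takes time $T$ for one of the forms (F1)–(F3). Then there is a $2^{O(n)}T$-time test that accepts the system if it is satisfiable, and accepts it only if it is satisfiable with $(g-1)Rq^3$ errors.*

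*Proof.* Apply Lemma 2 to each instance. For (F1), list all parent sets, and for (F3), apply Lemma 3. In every case the returned DAG has an $h$-score at least that of each DAG of treewidth at most $w$. Accept if some returned DAG has $h$-score at least $\theta$. $\square$

## 4 Time requirements

### 4.1 The exact problem

To obtain the optimal exponent, we must pack $N$ Boolean variables into little more than $N/\log N$ system variables per set $B_\beta$. We cannot afford a constraint for each clause, because the size of the system must be a small fraction of $N$. Instead, we copy the bits needed by a fraction of the clauses into a small workspace and sort them there, many words at a time.

**Lemma 5.** *Consider a formula on $N$ variables with exactly $k\ge3$ literals per clause, repetitions allowed. Suppose its clauses are divided into $J$ groups with $M\le N$ literal occurrences each. Let $b\ge k$ and $d\ge2$ be integers with $d2^b\le N/b$. Then one can construct, in $2^{O(S)}$ time, a batched system that is satisfiable exactly when the formula is, with*

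$$q=2^b,\qquad a=4d,\qquad\kappa=\lceil N/b\rceil+2\lceil M/b\rceil,\qquad S\le27J\lceil\log_dM\rceil\lceil N/b\rceil .$$

*Proof.* View each system variable as a $b$-bit *word*. Put $W=\lceil N/b\rceil$ and $L=\lceil\log_dM\rceil$. A main array of $W$ words holds the truth assignment.

Within a group, number the occurrences $0,\dots,M-1$, clause by clause. Let order 0 sort them by the index of their variable. For $\ell=1,\dots,L$, obtain order $\ell$ by stably sorting order $\ell-1$ on the $\ell$th least significant base-$d$ digit of the number. This is radix sort, so order $L$ is the numerical order. For each $\ell=0,\dots,L$, introduce an array of $\lceil M/b\rceil\le W$ words. Its $i$th bit is meant to hold the value of the variable at the $i$th occurrence in order $\ell$. We impose three kinds of constraints.

(*Loading.*) Each used bit of array 0 equals the corresponding main bit. As the position in array 0 increases, the indices of both words involved are nondecreasing. Thus at most $2W$ pairs of words occur. Taking $2d$ pairs at a time gives at most $\lceil W/d\rceil$ constraints.

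(*Sorting.*) For $\ell\ge1$, cut array $\ell-1$ into at most $\lceil W/d\rceil$ chunks of at most $d$ consecutive words. One constraint per chunk equates its used bits with their copies in array $\ell$. By stability, the copies form at most $d$ intervals, of total length at most $db$. An interval of length $z$ meets at most $z/b+2$ words, so the constraint involves at most $d+3d$ words.

(*Testing.*) Array $L$ satisfies the clauses of the group. As $b\ge k$, each clause lies within one word or two consecutive words. Grouping the clauses by their first word, and taking $d$ such groups at a time, gives at most $\lceil W/d\rceil$ constraints.

These constraints can all be met exactly when the main array satisfies the formula. Pad each scope to length $4d$ with ignored positions.

For each group and each $\ell\in[L]$, in this order, form the set consisting of the main array and arrays $\ell-1$ and $\ell$. Assign to it the sorting constraints of pass $\ell$, together with the loading constraints if $\ell=1$ and the testing constraints if $\ell=L$. These number at most $3\lceil W/d\rceil$. Repeat the set $3\lceil W/(dq)\rceil\le6W/(dq)$ times and give each copy $q$ constraints, adding trivial ones as needed. Conditions (B1)–(B3) hold, $Rqa\le24JLW$, and $|X|\le W+J(L+1)W\le3JLW$. Each constraint is tabulated by examining $q^a\le2^S$ tuples. $\square$

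**Theorem 6.** *Assume SETH, and let $0<\varepsilon<1$.*

*(a) There is an $\alpha_0>0$ such that, for every rational $\alpha\in(0,\alpha_0]$ and each of the forms (F1)–(F3), the exact problem with $w=\lfloor\alpha n\rfloor$ cannot be solved in $O(n^{(1-\varepsilon)w})$ time.*

*(b) For every $c\ge1$ there is a $K$ such that the exact problem cannot be solved in $O(c^nn^{(1-\varepsilon)w})$ time on instances of form (F1) with at most $n^K$ allowed parent sets and scores of absolute value at most $n^2$.*

*Proof.* Choose $k\ge3$ such that $k$-SAT has no $O(2^{(1-\varepsilon/2)N})$-time algorithm. Choose a rational $\eta\in(0,1/4)$ so small that $\xi=(1+2\eta)/(1-\eta)$ satisfies

$$2\eta+(1-\varepsilon)\xi<1-\varepsilon/2.\tag{2}$$

Given a $k$-CNF formula with $N$ large, sparsify it into at most $2^{\eta N}$ formulas. By repeating literals and clauses, divide each into $J$ groups of $M=k\lfloor\eta N/k\rfloor$ occurrences, where $J$ depends only on $k$ and $\eta$.

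Let $b=\lfloor(1-\eta)\log N\rfloor$ and $2\le d\le N^{\eta/2}$. Then $dq\le N^{1-\eta/2}$, so Lemma 5 applies. Theorem 1 with $g=1$ permits no errors and gives

$$w_0=\kappa+O(dq)=(\xi+o(1))\,N/\log N .$$

Hence $n^{(1-\varepsilon)w_0}\le2^{((1-\varepsilon)\xi+o(1))N}$ whenever $n\le N$. By (2), we contradict the choice of $k$ if we keep $n\le N$ and keep the remaining factor in the time per formula within $O(2^{\eta N})$.

(a) Take $d=\lfloor N^{\eta/2}\rfloor$. Then $\lceil\log_dM\rceil$ is bounded, so $n_0\le Cw_0$ for a constant $C\ge1$ depending only on $\varepsilon$. Put $\alpha_0=1/(3C)$ and $n=\lceil w_0/\alpha\rceil$. We have $n\ge3n_0$ and $\lfloor\alpha n\rfloor=w_0$, so Corollary 4 applies. As $n=O(N/\log N)$, the remaining factor is $2^{o(N)}$.

(b) Take $d$ constant. For large $N$ we have $n_0=O(JN/\log d)$, with an absolute implied constant. Run the assumed algorithm directly on the instances of Theorem 1. The remaining factor is $c^{n_0}2^{O(n_0)}$. A sufficiently large $d$ makes it at most $2^{\eta N}$ and ensures $n_0\le N$. There are at most $n_0q^{4d}\le n_0^{4d+1}$ allowed parent sets, so $K=4d+1$ will do. $\square$

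Since $2^{O(n)}=n^{o(w)}$ when $w=\lfloor\alpha n\rfloor$, part (a) applied with $\varepsilon/2$ excludes $2^{O(n)}n^{(1-\varepsilon)w}$ time for all three forms.

*Remark 1.* The method of Korhonen and Parviainen [2] matches this bound also when $w$ grows with $n$. Let a state consist of a set $U$, a linearly ordered root bag $B\subseteq U$ of a tree decomposition over $U$, and the set $D\subseteq U$ of vertices that have been given parents. A step adds a fresh vertex to $B$ and $U$, drops a vertex from $B$, gives a vertex of $B\setminus D$ parents among its predecessors in $B$, or joins two states with the same ordered bag, $U_1\cap U_2=B$, and $D_1\cap D_2=\varnothing$. Acyclicity is preserved because two linear orders that agree on their common elements have a common extension. Keeping the best score for each state takes $2^{O(n)}(w+1)!\le2^{O(n)}n^w$ operations.

### 4.2 Trading width for time

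With slack, it suffices to examine coarse tree decompositions, and there are few of them. Within each we optimize the DAG exactly, as Nie et al. [6] do within sampled $w$-trees.

**Theorem 7.** *For any decomposable score and $1\le g\le n/2$, learning with slack $g$ can be done in $2^{O(n)}(n/g)^{6(n-w)}$ steps, counting an addition or comparison of scores as one step.*

*Proof.* A graph of treewidth at most $w<n$ has a tree decomposition with $n-w$ bags, all of size $w+1$, in which adjacent bags share $w$ vertices [18]. Take one for an optimal DAG and root it. We show that it can be coarsened so that bags have at most $w+g$ vertices, adjacent bags differ in at most $2g$ vertices, and there are at most $3(n-w)/g$ non-root bags. For $g=1$ this already holds.

For $g\ge2$, put $\ell=\lfloor g/2\rfloor\ge g/3$. While the tree has at least $\ell$ edges, take a deepest node $z$ with at least $\ell$ edges below it. Each branch at $z$ has at most $\ell$ edges, so some collection of branches has between $\ell$ and $2\ell-1\le g-1$ edges. Declare these branches, together with $z$, a *piece*, and delete them while keeping $z$. What finally remains is the last piece.

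Merge the bags of each piece into one bag, which has at most $w+g$ vertices. Attach each piece but the last to the later piece in which its top node was deleted, or to the last piece if that node was never deleted. The pieces containing any one node form a star, and every old edge lies within a piece, so the result is a tree decomposition. Adjacent merged bags share $w+1$ vertices, and every piece but the last has at least $g/3$ edges. This proves the claim.

A coarse decomposition with $t$ non-root bags is specified by its root bag, a plane tree, and $t$ symmetric differences. There are at most $2^n4^t(en/2g)^{2gt}$ choices. Summed over $t\le3(n-w)/g$, this is $2^{O(n)}(n/g)^{6(n-w)}$. Enumerate the choices, keeping those in which all bags have at most $w+g$ vertices and each vertex occupies a non-empty subtree. For each, evaluate the standard recurrence [3]

$$F(\varnothing)=0,\qquad F(U)=\max_{v,P}\big\{F(U\setminus\{v\})+f_v(P)\big\},$$

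where $v\in U$, $P\subseteq U\setminus\{v\}$, and $P\cup\{v\}$ lies in a bag. This takes $2^{O(n)}$ steps. Return the best DAG found. $\square$

For the matching lower bound, we protect the system against the errors of Theorem 1 by an error-correcting code.

**Theorem 8.** *Assume ETH. There is a $\gamma>0$ such that for every rational $\alpha\in(0,1)$ there is an $r_0$ with the following property. Let $r(n)$ be an integer-valued function, computable in time polynomial in $n$, with $r_0\le r(n)\le n$ and $r(n)\le r(n+1)\le r(n)+1$ for all large $n$. Then, for each of the forms (F1)–(F3), learning with $w=\lfloor\alpha n\rfloor$ and slack $g=\lceil n/r(n)\rceil$ cannot be done in $O(r(n)^{\gamma\mu n})$ time, where $\mu=\min\{\alpha,1-\alpha\}$.*

*Proof.* Take a thin formula with $N$ clauses, $N$ large. For a value of $n$ fixed below, put $r=r(n)$, $q=\lfloor r^{1/6}\rfloor$, and $\Delta=gq^3$. We take $r_0\ge4^6$, so that $q\ge4$.

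Divide the clauses into $q$ groups of at most $\lceil N/q\rceil$ each. For $i\ne j$, let $Z_{ij}$ be the set of variables occurring in both group $i$ and group $j$. Thinness gives $\sum_{j\ne i}|Z_{ij}|\le6\lceil N/q\rceil$.

For each unordered pair $\{i,j\}$, introduce a block of $\ell=2\lceil|Z_{ij}|/\log q\rceil+2\Delta$ system variables. A Hamming ball of radius $\Delta$ in $[q]^\ell$ has at most $2^\ell q^\Delta\le q^{\ell/2+\Delta}$ points. Greedy selection, as in the Gilbert bound, thus finds at least $q^{\ell/2-\Delta}\ge2^{|Z_{ij}|}$ strings at pairwise distances greater than $\Delta$. Use them as codewords for the assignments to $Z_{ij}$.

The system has one batch, with $B_1=X$. Constraint $i$ reads the $q-1$ blocks involving $i$. It accepts if they encode the restrictions of a single assignment satisfying group $i$. Pad the scopes with ignored positions to a common length $a$. Then $g\le a=O(N/(q\log q)+gq^4)$.

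If the formula is satisfiable, so is the system. Conversely, suppose the system is satisfiable with $(g-1)q^3\le\Delta$ errors. The tuples of constraints $i$ and $j$ then differ in at most $\Delta$ positions of their common block, since each difference entails an error. So they contain the same codeword there. The assignments for the groups therefore agree pairwise, and together they satisfy the formula.

We have $S=O(qa)$ and $g\le2n/r$. Hence, for an absolute integer constant $C\ge1$,

$$n_0\le C\big(N/\log r+nr^{-1/6}\big).$$

Take $r_0\ge(6C/\mu)^6$. Among the values for which the conditions on $r$ hold from that point on, let $n$ be the least with $\mu n\log r(n)\ge6CN$. Then $w_0<n_0\le\mu n/3$, so $w\ge w_0$ and $3n_0+w-w_0\le n$. Since $r$ grows in steps of at most one, minimality gives $\mu n\log r\le12CN$ for large $N$.

The codes and constraints can be tabulated in $2^{O(a\log q+N/q)}N^{O(1)}=2^{O(n)}$ time. By Corollary 4, the assumed algorithm thus decides the formula in $2^{O(n)}r^{\gamma\mu n}$ time. For a sufficiently large $r_0$ this is $O(r^{2\gamma\mu n})=O(2^{24\gamma CN})$. Taking $\gamma=\sigma/(24C)$, with the constant $\sigma$ for thin formulas from Section 2, contradicts ETH. $\square$

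*Remark 2.* For fixed $\alpha$ and under ETH, Theorems 7 and 8 give the time requirement $r^{\Theta(n)}$ throughout the stated range of $r$. It is single-exponential for constant $r$ and superexponential for unbounded $r$. For the exact problem, where $r=n$, adding Remark 1 gives $n^{\Theta(\min\{w,\,n-w\})}$, with constants in the exponent that do not depend on $\alpha$.

## 5 Concluding remarks

We have shown where the single-exponential guarantee for chordal networks ends. From one table of $2^n$ local scores, the best chordal network of a given treewidth and the best unrestricted Bayesian network can both be found in $2^{O(n)}$ time. For the best Bayesian network of a given treewidth, an additional factor of essentially $n^w$ is necessary under SETH. The hardness on data depends on the complexity penalty. Without it, the likelihood is maximized by a chordal network, since triangulating the moral graph only enlarges the model, and the $O(4^n)$-time algorithm applies.

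Our hard instances have large treewidth and large parent sets, and the data sets are exponentially large. The results thus say nothing new about constant treewidth, bounded indegree, or polynomial sample size. Also, the fraction $\alpha_0$ in Theorem 6 depends on $\varepsilon$. The exact constant in the exponent for a given ratio $w/n$ remains open.
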